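\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\volume}{\textsf{VOLUME}\xspace}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\lca}{\textsf{LCA}\xspace}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\KL}{KL}

\title{\bf Polynomial Volume Lower Bounds for Deterministic Coloring Near the Quadratic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given an acyclic orientation of out-degree $\beta$, an $n$-node graph can be colored with $O(\beta^2)$ colors by a deterministic algorithm that inspects only $\poly(\beta)\log^* n$ nodes per query. The greedy algorithm needs just $\beta+1$ colors, but may inspect the whole graph. Latypov, Maus, Pai, and Uitto [PODC'2024] asked when an algorithm of low volume can cross this \emph{quadratic barrier} of arboricity-dependent coloring.

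We answer the question for the \volume model, in which probes must form a connected set, up to a polylogarithmic factor in the number of colors. Let $\beta$ be a sufficiently large constant, and consider a deterministic algorithm that uses at most $\beta^2/\log^{37}\beta$ colors for every given orientation. With identifiers from a sufficiently large polynomial range, it needs $\Omega(n)$ probes if it follows only outgoing edges, which is tight. It needs $\Omega(\sqrt n)$ probes if it may also follow incoming edges. With identifiers $1,\dots,n$, it still needs $n^{\Omega(1)}$ probes. The unspecified exponents depend on $\beta$, and all bounds hold on forests. In contrast, $O(\log n)$ probes suffice for a randomized $O(\beta\log\beta)$-coloring, and we show that this is optimal up to a factor of $O(\log\log n)$.

The proof measures in terms of entropy how late a node commits to its color. A node that escapes $\beta$ out-neighbors must commit after them on almost $\log\beta$ units of information. A fixed point argument yields inputs on which it does so on at most about half of the information in its color.
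\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

In this paper, we ask how much of a sparse graph one has to read in order to determine the color of a single node. We work in the \volume model~\cite{RS20}. An algorithm is queried at a node, explores a connected region around it by adaptive probes, and returns a color. Nothing is remembered between queries, and yet the answers have to form a proper coloring. Algorithms with few probes are building blocks in other models, for example in dynamic algorithms~\cite{CNR23} and in adaptive massively parallel computation~\cite{LMPU24}.

\paragraph{Arboricity and orientations.}
A graph of arboricity $\alpha$ has an acyclic orientation of out-degree $\beta=O(\alpha)$. Arboricity-dependent coloring algorithms usually compute such an orientation first, and then make every node responsible for avoiding the colors of its out-neighbors. There are two classic ways of carrying out the second step. The greedy rule uses $\beta+1$ colors, but a node may have to read everything that it can reach. The color reductions of Cole and Vishkin~\cite{CV86} and Linial~\cite{Lin92}, applied to orientations as in~\cite{BE10}, use $O(\beta^2)$ colors and only $O(\beta^3\log^* n)$ probes; see~\cite{CNR23,GG24}. Both methods are deterministic and \emph{one-sided}, meaning that they only follow outgoing edges.

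\paragraph{The Quadratic Barrier.}
Latypov, Maus, Pai, and Uitto~\cite{LMPU24} obtain $O(\alpha^{2+\eps})$ colors in constantly many adaptive parallel rounds by simulating Linial's reduction. They leave open when $o(\alpha^2)$ colors can be reached with low volume or few rounds. One might expect a trade-off between the two classic methods, say $\beta^{3/2}$ colors with $\poly\log n$ probes. We show that deterministic algorithms admit no such trade-off. Throughout, logarithms are natural, $[N]=\{1,\dots,N\}$, and a \emph{$\beta$-orientation} is an acyclic orientation of out-degree at most $\beta$.

\bigskip\noindent
\textbf{Contribution 1: Finding a conflict with polynomially many identifiers.}
Our main technical result concerns rooted trees that are oriented away from the root.

\begin{lemma}[Simplified version of Lemma~\ref{lem:conflict}]
Let $\beta$ be a sufficiently large constant. Consider a deterministic one-sided procedure that reads $q\ge2$ nodes and outputs one of at most $\beta^2/\log^{37}\beta$ colors. There is a tree of out-degree at most $\beta$, with distinct identifiers of size $\poly(q)$, on which the root gets the same color as one of its children.
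\end{lemma}

The procedure can look to depth $q$, where there may be $\beta^q$ nodes. The point of the lemma is that polynomially many identifiers suffice nevertheless.

\bigskip\noindent
\textbf{Contribution 2: Deterministic lower bounds.}

\begin{theorem}[Deterministic Coloring]\label{thm:det}
For every sufficiently large constant $\beta$ there is a constant $\kappa=\kappa(\beta)$ with the following property. Consider a deterministic \volume algorithm that colors every $n$-node forest with at most $\beta^2/\log^{37}\beta$ colors, given any $\beta$-orientation and distinct identifiers from $[N]$, where $N\ge n$. In the worst case, it makes
\begin{enumerate}
\item $\Omega(\min\{n,N^{1/\kappa}\})$ probes if it is one-sided, and
\item $\Omega(\min\{\sqrt n,N^{1/\kappa}\})$ probes if it may also follow incoming edges.
\end{enumerate}
This holds even if every edge is oriented towards its larger identifier.
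\end{theorem}

For $N=n$, both bounds are $n^{\Omega(1)}$. For $N=n^\kappa$, the identifiers still have $O(\log n)$ bits, and the greedy algorithm matches the first bound.

\begin{corollary}
Let $\beta$ be a sufficiently large constant and let $\beta+1\le Q\le\beta^2/\log^{37}\beta$. Given a $\beta$-orientation and identifiers from $[n^{\kappa}]$, the deterministic one-sided probe complexity of $Q$-coloring is $\Theta(n)$.
\end{corollary}

Thus, saving a $\poly\log\beta$ factor over Linial's palette raises the one-sided complexity from $O(\log^* n)$ to linear.

\bigskip\noindent
\textbf{Contribution 3: The price of crossing the barrier with randomness.}

\begin{theorem}[Randomized Coloring]\label{thm:rand}
Let $\beta$ be a sufficiently large constant. Consider randomized \volume algorithms that are given a $\beta$-orientation and fail with probability at most $1/n$.
\begin{enumerate}
\item Coloring with at most $\beta^2/\log^{37}\beta$ colors needs $\Omega(\log n/\log\log n)$ probes.
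\item There is a one-sided algorithm with $O(\beta\log\beta)$ colors and $O(\log n)$ probes.
\end{enumerate}
\end{theorem}

The algorithm in the second part is essentially that of Christiansen, Nowicki, and Rotenberg~\cite{CNR23}, which builds on~\cite{GL17}. Together with Theorem~\ref{thm:det}, it gives an exponential gap between deterministic and randomized algorithms for all palettes from $\Theta(\beta\log\beta)$ to $\beta^2/\log^{37}\beta$.

\paragraph{What remains open.}
We have not optimized the exponent $37$, and our method does not remove the polylogarithmic factor. We do not handle \emph{far probes}, by which a general local computation algorithm (\lca) may access a node that it has not discovered. Our instances may contain long directed paths, so the polynomial bounds are not claimed for orientations that are promised to have $O(\log n)$ layers. Finally, we do not address the round complexity part of the question of~\cite{LMPU24}.

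\subsection{Related Work}

Quadratic barriers are known for restricted kinds of algorithms. Linial's reduction rests on cover-free families~\cite{EFF85}, and one-round color reduction from a large palette is known to need quadratically many colors in the maximum degree $\Delta$~\cite{KW06,HKMS16}. Closest in spirit is the work of Fuchs and Kuhn~\cite{FK26}. They show that a class of two-sweep algorithms with $Q$ colors cannot guarantee relative defect below $1/\sqrt Q$. For unrestricted \local algorithms, Balliu et al.~\cite{B26} recently proved that $O(\Delta)$-coloring needs $\Omega(\min\{\log\Delta/\log\log\Delta,\log_\Delta n\})$ deterministic rounds. Round lower bounds cannot directly give Theorem~\ref{thm:det}, since forests can be colored with $O(1)$ colors in $O(\log n)$ rounds~\cite{BE10}.

If no orientation is given, Brandt, Grunau, and Rozho\v{n}~\cite{BGR21} show that coloring trees of large constant degree with a fixed number of colors has deterministic volume $\Theta(n)$. Mitrovi\'c, Rubinfeld, and Singhal~\cite{MRS24} prove polynomial \lca lower bounds for computing the orientation itself. We are not aware of an earlier polynomial probe lower bound for a palette superlinear in $\beta$ when the orientation is given. Other resources do help. With memory between queries, Ghaffari and Grunau~\cite{GG24} reach $O(\beta)$ colors deterministically in $O(\beta)$ amortized time. In the Borel setting, $2\beta+1$ colors suffice when in-degrees are bounded~\cite{Che26}.

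Several ingredients of our proof have a history elsewhere. Lemma~\ref{lem:sym} is a form of the conservation law for directed information~\cite{MM05}, and is analogous to Kitaev's bound for coin flipping (see~\cite{ABDR04}). The product potential in Lemma~\ref{lem:pay} is in the style of Erd\H{o}s and Selfridge~\cite{ES73}. The sampling in Lemma~\ref{lem:back} is a multiscale version of Maurey's empirical method~\cite{Pis81}. Obtaining forecasts from a fixed point is familiar from calibration~\cite{KF08}.

\subsection{Outline}
Section~\ref{sec:overview} gives an informal overview. Section~\ref{sec:defs} defines the model, as well as plans and their profiles. Section~\ref{sec:game} analyzes a game between a root and its children. Section~\ref{sec:conflict} uses the game to find a conflict, and Section~\ref{sec:coloring} derives Theorems~\ref{thm:det} and~\ref{thm:rand}.

\section{The Lower Bound: High Level Challenges and Techniques}\label{sec:overview}

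\subsection{Who decides last?}
Reveal a tree level by level and watch the color of its root become determined. As a toy case, suppose that a color consists of $\log_2 Q$ bits, each of which becomes fixed at some depth. An adversary builds the subtrees of the $\beta$ children and wants one child to get the color of the root. If the children fix a bit no earlier than the root does, the adversary can copy that bit. Otherwise it has to guess, and it loses half of the remaining children. To escape, the root must therefore be last on about $\log_2\beta$ bits. But all nodes run the same algorithm, so the root should not be last on more than half of the bits. This suggests $Q\ge\beta^2$.

Real algorithms need not fix colors bit by bit, and there are two further obstacles.
\begin{itemize}
\item \emph{The root sees its children.} It can tailor its timing to these particular $\beta$ subtrees without being late compared to a typical subtree. It has far too many options for a direct union bound, since there are more colors than children.
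\item \emph{Identifiers run out.} If the children need $W$ identifiers each, then the root needs $\beta W$. Iterating this stops at logarithmic depth.
\end{itemize}

\subsection{Our solution}
We describe a way of revealing a random tree by a \emph{plan}. The \emph{cost} of a root plan against a child plan is the amount of information about a common color that the child has to give away before the root does. Against itself, a plan has cost at most $\frac12\log Q+O(1)$.

Given plans for the children, we bias each child towards a forecast of the color of the root. A fixed point theorem makes the forecast correct. Since the root always escapes, the children must lose almost $\log\beta$ on average through their guesses. The main step shows that this loss is essentially bounded by the cost, despite tailoring. A child that holds a $2^{-j}$ share of the forecast is sensitive only to a random sample of about $2^j$ colors. The history of this sample has a description of $2^j\poly\log\beta$ bits, which is short enough for a union bound at that scale.

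\subsection{Reusing identifiers}
Up to a small error, the cost depends on the child plan only through its \emph{profile}, which records constantly many depths at which entropy thresholds are crossed. There are $\poly(q)$ profiles, and each realizable profile can be realized with $O(q)$ identifiers. After discarding $\poly(q)$ identifiers, every profile that can still be realized has $\beta$ disjoint realizations. Hence every such profile admits a root plan of large cost. A second fixed point produces a mixture of these plans that has large cost against itself, which is a contradiction.

\section{Model and Definitions}\label{sec:defs}

We assume that $\beta$ is sufficiently large and that $Q\le\beta^2$. In Sections~\ref{sec:defs}--\ref{sec:conflict}, the notation $O(\cdot)$ hides absolute constants, $O_\beta(\cdot)$ hides constants that depend on $\beta$, and $o(1)$ refers to $\beta\to\infty$. We write $\|\cdot\|$ for the $\ell_1$-norm and $\one$ for the all-ones vector.

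\subsection{The \volume model}
The input is an $n$-node graph with a $\beta$-orientation and distinct identifiers from $[N]$. Every node has a list of out-neighbors and a list of in-neighbors, each in an arbitrary order. The algorithm knows $n$, $N$, and $\beta$. Initially, only the queried node is \emph{discovered}. For each discovered node, the algorithm knows the identifier and the lengths of both lists. A \emph{probe} names a discovered node and a position in one of its lists, and discovers the node at that position. A \emph{one-sided} algorithm has no access to the lists of in-neighbors or their lengths. Computation is free, and a randomized algorithm uses one random string shared by all queries.

\subsection{Trees and rules}
A \emph{tree} is a finite rooted tree in which every node has an ordered list of at most $\beta$ children. Its nodes have distinct identifiers that increase away from the root. We write $\tau|_t$ for the restriction of a tree $\tau$ to the nodes of depth at most $t$.

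\begin{definition}[Rule, conflict]
A \emph{$q$-rule} $A$ is a deterministic procedure that is given the identifier of the root of a tree $\tau$, adaptively \emph{opens} at most $q$ nodes, and outputs a color $A(\tau)\in[Q]$. Opening a node reveals its list of children. Only the root and children of opened nodes may be opened. A \emph{conflict} is a tree $\tau$ such that $A(\tau)=A(\tau')$ for the subtree $\tau'$ at some child of the root.
\end{definition}

Opened nodes have depth at most $q-1$, so $A(\tau)=A(\tau|_q)$. Until Section~\ref{sec:coloring}, we fix a $q$-rule $A$ with $q\ge2$.

\subsection{Plans and their cost}

\begin{definition}[Plan]
A \emph{plan} $Y$ is a finite probability space with a random tree $\tau$ of height at most $q$ and random variables $Y_0,\dots,Y_q$, such that $Y_t$ determines $Y_{t-1}$ and $\tau|_t$. Here $Y_{-1}$ is constant, and outcomes of probability zero are discarded. The \emph{color} of the plan is $A(\tau)$, its \emph{palette} is the set of possible colors, and its \emph{identifiers} are those that occur in its trees.
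\end{definition}

Let $C$ be the palette of $Y$. For $c\in C$ and a value $y$ of $Y_t$, let $\mu_c(y)=\Pr[Y_t=y\mid A(\tau)=c]$. For $\theta\in\mathbb R_{\ge0}^C$ and $-1\le t\le q$, the \emph{residual entropy} is
\begin{equation}\label{eq:R}
R^Y_t(\theta)=\sum_{y}h\big((\theta_c\mu_c(y))_{c\in C}\big),
\qquad\text{where}\quad h(v)=\sum_c v_c\log\frac{\|v\|}{v_c}
\end{equation}
and $y$ ranges over the values of $Y_t$. This equals $\|\theta\|\cdot H(c\mid Y_t)$ when $c$ is drawn from $\theta/\|\theta\|$ and $Y$ is drawn from $\mu_c$. In particular, $R^Y_{-1}=h$ and $R^Y_q=0$. The standard variational formula for mutual information gives
\begin{equation}\label{eq:dec}
(R^Y_{t-1}-R^Y_t)(\theta)=\sum_{y}\min_{\nu}\sum_c\theta_c\mu_c(y)\KL\big(\mu_c(\cdot\mid y)\,\|\,\nu\big),
\end{equation}
where $y$ ranges over the values of $Y_{t-1}$ and $\nu$ over distributions on the values of $Y_t$.

Call a sequence $R=(R_{-1},\dots,R_q)$ of functions \emph{admissible} if every $R_{t-1}-R_t$ is nonnegative, nondecreasing in each coordinate, and homogeneous of degree one. By~\eqref{eq:dec}, the sequence $R^Y$ is admissible. As $R^Y_q=0$, each $R^Y_t$ is nondecreasing and homogeneous as well.

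\begin{definition}[Cost]
Let $X$ be a plan whose palette is contained in $C$, and let $p_t\in\mathbb R^C$ be the conditional distribution of its color given $X_t$. For an admissible sequence $R$, let
\[
\cost(X,R)=\E\sum_{t=0}^q(R_{t-1}-R_t)(p_t+\beta^{-3}\one).
\]
\end{definition}

The additive term keeps all arguments in the box $D=[\beta^{-3},2]^C$. The next lemma is the source of the exponent $2$ in our bound.

\begin{lemma}[Symmetry]\label{lem:sym}
Every plan $Y$ satisfies $\cost(Y,R^Y)\le\frac12\log Q+2$.
\end{lemma}

\begin{proof}
Let $\xi=|C|\beta^{-3}\le1/\beta$. Draw a copy $X$ of the plan and an independent bit $F$ with $\Pr[F=1]=\xi/(1+\xi)$. Let $c$ be the color of $X$ if $F=0$, and an independent uniform element of $C$ otherwise. Then draw $Y$ from $\mu_c$. Given $X_t$, the distribution of $c$ is proportional to $p_t+\beta^{-3}\one$. Hence
\[
\frac{\cost(Y,R^Y)}{1+\xi}=\sum_t I(c;Y_t\mid X_t,Y_{t-1})
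\le H(F)+\sum_t I(c;Y_t\mid X_t,Y_{t-1},F).
\]
Here we used $\sum_t I(F;Y_t\mid X_t,Y_{t-1})\le H(F)$, which follows from the chain rule in the order $X_0,Y_0,X_1,Y_1,\dots$. For the same reason, the last sum is at most $\log Q$ conditioned on $F=1$.

Now condition on $F=0$. Then $X$ and $Y$ are independent and identically distributed given $c$, so
\begin{align*}
I(c;Y_t\mid X_t,Y_{t-1})&=H(Y_t\mid X_t,Y_{t-1})-H(Y_t\mid c,Y_{t-1})\\
&\le I(c;Y_t\mid X_{t-1},Y_{t-1})=I(c;X_t\mid X_{t-1},Y_{t-1}).
\end{align*}
By the chain rule, the first and the last expression, summed over $t$, add up to $H(c)\le\log Q$. So the sum of the first is at most $\frac12\log Q$. Altogether, the cost is at most $(1+\xi)\log2+\frac12\log Q+\xi\log Q$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
If $R$ and $R'$ are admissible and $|R_t-R'_t|\le\beta^{-9}$ on $D$ for all $t$, then $\cost(X,R')\le(1+3/\beta)\cost(X,R)+1$.
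\end{lemma}

\begin{proof}
Split $0,\dots,q$ into phases. A new phase starts as soon as $p_t$ is at Euclidean distance more than $\beta^{-4}$ from its value at the start of the current phase. Since $p_t$ is a martingale in the simplex, its increments between the starts of phases have expected total squared length at most $1$. So there are at most $1+\beta^8$ phases in expectation.

Consider a phase $[t_1,t_2]$ and let $\theta=p_{t_1}+\beta^{-3}\one$. Throughout the phase, $p_t+\beta^{-3}\one$ lies between $(1-1/\beta)\theta$ and $(1+1/\beta)\theta$. The phase therefore contributes at least $(1-1/\beta)(R_{t_1-1}-R_{t_2})(\theta)$ to the sum for $R$, and at most $(1+1/\beta)\big((R_{t_1-1}-R_{t_2})(\theta)+2\beta^{-9}\big)$ to the sum for $R'$. Add up the phases and take expectations.
\end{proof}

\subsection{Profiles}
Let $\Theta$ be the finite set of vectors in $D$ whose coordinates have the form $2(1+\beta^{-13})^{-m}$ with integer $m\ge0$.

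\begin{definition}[Profile]
The \emph{profile} of a plan $Y$ consists of its palette and the integers $\lfloor\beta^{10}R^Y_t(\theta)\rfloor$ for all $0\le t\le q$ and $\theta\in\Theta$.
\end{definition}

On $D$ we have $0\le R_t^Y\le2Q\log Q\le\beta^3$, and $R^Y_t$ is nonincreasing in $t$. So a profile is described by its palette and $O_\beta(1)$ depths, and there are $q^{O_\beta(1)}$ profiles. Rounding $\theta\in D$ up to $\Theta$ changes $R_t^Y(\theta)$ by at most $\beta^{-10}$. Hence plans $Y,Y'$ with the same profile satisfy
\begin{equation}\label{eq:close}
|R^Y_t-R^{Y'}_t|\le3\beta^{-10}\qquad\text{on $D$, for all $t$.}
\end{equation}

\begin{lemma}[Small plans]\label{lem:small}
For every plan there is a plan with the same profile that uses only $O_\beta(q)$ of its identifiers, and no others.
\end{lemma}

\begin{proof}
Split $0,\dots,q$ into maximal intervals on which the vector $(\lfloor\beta^{10}R^Y_t(\theta)\rfloor)_{\theta\in\Theta}$ is constant. Call $-1$ and the endpoints of these intervals \emph{checkpoints}. There are $O_\beta(1)$ of them. By monotonicity in $t$, it suffices to preserve the palette and the values $R^Y_t(\theta)$ for checkpoints $t$ and $\theta\in\Theta$.

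The values of $Y_{-1},\dots,Y_q$ form a hierarchy. Give each value $y$ of $Y_q$, of color $c$, the weight $\mu_c(y)$. These weights determine all the vectors $\mu(y)=(\mu_c(y))_c$ by summation. Consider a value $y$ at a checkpoint $t<q$, and multiply all weights below each of its descendants at the next checkpoint by a nonnegative factor, one factor per descendant. The vector $\mu(y)$ is linear in these factors. Since $h$ is homogeneous, so is the contribution of the descendants of $y$ to~\eqref{eq:R}, for every later checkpoint and every $\theta\in\Theta$. By Carath\'eodory's theorem for cones, we can preserve these $O_\beta(1)$ quantities with only $O_\beta(1)$ nonzero factors.

Do this from the top of the hierarchy down. Then $O_\beta(1)$ values of $Y_q$ survive, and each color still has total weight $1$. Dividing the weights by $|C|$ gives a plan with the same profile and $O_\beta(1)$ trees.

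Let $S$ be the set of identifiers that $A$ opens on at least one of these trees, so $|S|=O_\beta(q)$. In every tree, delete the proper descendants of all nodes with identifiers outside $S$. This changes no execution of $A$ on these trees, and the new $\tau|_t$ is a function of the old $\tau|_t$. We thus still have a plan with the same profile, and each tree has at most $1+\beta|S|$ nodes.
\end{proof}

\section{A Costly Plan for the Root}\label{sec:game}

In this section, we turn plans for $\beta$ children into a plan of large cost for their parent. We first study a game that does not refer to graphs. Set
\[
K=\log^3\beta\qquad\text{and}\qquad L=\beta/K^6=\beta/\log^{18}\beta .
\]

\subsection{The Color Guessing Game}

Let $C$ be a set of at most $\beta^2$ colors and let $J\le\beta^{14}$. Each child $u\in[\beta]$ writes a string $z_u$ of signs $\pm1$. The string has a fixed length and is cut into $J$ consecutive blocks. It determines a color $\chi_u(z_u)\in C$. The root has a color $\chi=\chi(z_1,\dots,z_\beta)\in C$ that always differs from every $\chi_u(z_u)$.

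For each child $u$ and color $c$, we are given a distribution $\mu_c$ on the strings of that child, such that:
\begin{itemize}
\item[(G1)] given any proper prefix $y$, the next sign has mean $\sigma_c(y)\in[-1/\beta,1/\beta]$;
\item[(G2)] the probability that $\chi_u(z_u)\ne c$ is at most $\beta^{-3}$.
\end{itemize}
We regard prefixes of different children as different objects, and write $\mu_c(y)>0$ for the probability of prefix $y$. A proper prefix \emph{belongs to block $i$} if the next sign does. Define $R^u_i$ by~\eqref{eq:R}, with $y$ ranging over the contents of the first $i$ blocks of child $u$, and let $\Psi^u_i=R^u_{i-1}-R^u_i$.

\begin{lemma}[Value of the game]\label{lem:game}
There is a distribution on $(z_1,\dots,z_\beta)$ such that
\[
\frac1\beta\,\E\sum_{u=1}^\beta\sum_{i=1}^J\Psi^u_i(p_i)\ge\log L-O(1),
\]
where $p_i$ is the conditional distribution of $\chi$ given the first $i-1$ blocks of all strings.
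\end{lemma}

We use the functions
\[
\psi(w)=\frac{wL}{w+L}\qquad\text{and}\qquad
\varphi(w)=w\log\Big(1+\frac Lw\Big)+L\log\Big(1+\frac wL\Big).
\]
The function $\varphi$ is increasing and concave, with $\varphi(0)=0$, $\varphi(1)\ge\log L$, and $-w^2\varphi''(w)=\psi(w)$.

\paragraph{The strategy of the children.}
Let $\mathcal F_i$ denote the first $i$ blocks of all strings. Suppose that, for every $i$ and every value of $\mathcal F_{i-1}$, we have a probability vector $p_i$ on $C$, called the \emph{forecast}. Set $\theta_0=0$. Block $i$ is written as follows.
\begin{enumerate}
\item For each $c$, let $\theta_i(c)$ be the point of the interval $[p_i(c),(1+1/K)p_i(c)]$ that is closest to $\theta_{i-1}(c)$.
\item The children write their blocks one after another, one sign per \emph{step}. Consider a step of a child with current prefix $y$. Let $B$ be the product of the probabilities with which it drew the signs of $y$. Put
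\[
w_c=\frac{\mu_c(y)}B,\qquad
\zeta=\sum_c\theta_i(c)\psi(w_c),\qquad
\bar\sigma=\frac1\zeta\sum_c\theta_i(c)\psi(w_c)\sigma_c(y).
\]
The child draws its next sign with mean $\bar\sigma$, using fresh randomness.
\end{enumerate}
Given $\mathcal F_{i-1}$, the children write block $i$ independently. Note also that $1\le\|\theta_i\|\le2$.

The resulting distribution depends continuously on the finitely many forecasts, and it gives every outcome positive probability. Hence the map that replaces every forecast by the true conditional distribution of $\chi$ is continuous. By Brouwer's theorem it has a fixed point. We use these forecasts from now on, so $p_i$ \emph{is} the distribution of $\chi$ given $\mathcal F_{i-1}$.

\paragraph{Charges.}
The \emph{charge} of color $c$ in a step is $\gamma_c=\frac12\psi(w_c)(\sigma_c(y)-\bar\sigma)^2$. The step multiplies $w_c$ by $(1\pm\sigma_c(y))/(1\pm\bar\sigma)$ with probability $(1\pm\bar\sigma)/2$. So $w_c$ is a martingale that starts at $1$. Its relative change is $O(1/\beta)$ and has variance $(\sigma_c(y)-\bar\sigma)^2/(1-\bar\sigma^2)$. By Taylor's theorem, the new value $w'_c$ satisfies, conditioned on the past,
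\begin{equation}\label{eq:taylor}
\varphi(w_c)-\E\,\varphi(w'_c)=(1+O(1/\beta))\,\gamma_c .
\end{equation}

For a fixed child, let $\Gamma_c$ be the sum of $\gamma_c$ over its earlier steps. Let $\Lambda$ be the sum of $\langle\theta_i,\gamma\rangle$ over these steps, where $i$ is the block of the step. The child \emph{retires} just before the first step at which
\begin{itemize}
\item[(a)] $\Lambda+1\ge K\zeta$, or
\item[(b)] $w_c>\beta^5$ or $\Gamma_c>KL$ for some color $c$.
\end{itemize}
The steps before retirement are \emph{active}. Retirement is only bookkeeping: the child keeps writing, but $\Gamma_c$ and $\Lambda$ stop growing. Let $\Lambda_u$ be the final value of $\Lambda$ for child $u$. We always have $\Gamma_c\le(K+1)L$. Up to and including the moment of retirement, we have $w_c\le2\beta^5$, and thus $\varphi(w_c)\le\Phi$, where $\Phi:=\varphi(2\beta^5)=O(L\log\beta)$.

\subsection{Game Analysis}

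We first show that the children are charged a lot, because the root escapes all of them.

\begin{lemma}[The children pay]\label{lem:pay}
$\frac1\beta\sum_u\E\Lambda_u\ge\log L-O(1)$.
\end{lemma}

\begin{proof}
Let $f_{u,i}(c)$ be the value of $\varphi(w_c)$ for child $u$ after block $i$ if the child has not retired by then, and $0$ otherwise. Let
\[
d_{u,i}(c)=f_{u,i-1}(c)-\E[f_{u,i}(c)\mid\mathcal F_{i-1}],\qquad
S(c)=\sum_u\Big(f_{u,J}(c)+\sum_i d_{u,i}(c)\Big).
\]
By~\eqref{eq:taylor}, $d_{u,i}(c)$ is the conditional expectation of a sum of two nonnegative terms. The first is the sum of $(1+O(1/\beta))\gamma_c$ over the active steps of block $i$. The second is the value of $\varphi(w_c)$ at retirement, if retirement happens in block $i$.

\emph{A lower bound on $\E S(\chi)$.}
Since $0\le f_{u,i}(c)\le\Phi$, we have
\[
\E\Big[1-\frac{f_{u,i}(c)}{K\Phi}\,\Big|\,\mathcal F_{i-1}\Big]
\le\Big(1-\frac{f_{u,i-1}(c)}{K\Phi}\Big)\exp\Big(\frac{d_{u,i}(c)}{(K-1)\Phi}\Big).
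\]
The children are conditionally independent within a block. So for every $c$,
\[
\prod_u\Big(1-\frac{f_{u,i}(c)}{K\Phi}\Big)\cdot\exp\Big(-\sum_u\sum_{i'\le i}\frac{d_{u,i'}(c)}{(K-1)\Phi}\Big)
\]
is a supermartingale in $i$. Using $1-x\ge e^{-xK/(K-1)}$ for $0\le x\le1/K$ and summing over all colors, we obtain
\[
\E\exp\Big(-\frac{S(\chi)}{(K-1)\Phi}\Big)\le|C|\exp\Big(-\frac{\beta\varphi(1)}{K\Phi}\Big).
\]
Jensen's inequality gives $\E S(\chi)\ge(1-1/K)\beta\log L-K\Phi\log|C|=\beta(\log L-o(1))$.

\emph{An upper bound on $\E S(\chi)$.}
Fix a child $u$. For any complete string $z$, the indicator that the current prefix agrees with $z$, divided by $B$, is a martingale. Hence, at the end of the game, $\E[w_c\cdot1_{\chi_u\ne c}]=\mu_c(\chi_u\ne c)\le\beta^{-3}$. Since $\chi\ne\chi_u$ and $\varphi$ is concave, it follows that $\E f_{u,J}(\chi)\le|C|\varphi(\beta^{-3})=o(1)$.

Next, $d_{u,i}$ is determined by $\mathcal F_{i-1}$ and the forecasts are correct. So $\E\,d_{u,i}(\chi)=\E\langle p_i,d_{u,i}\rangle$. As $p_i\le\theta_i$, the charges contribute at most $(1+O(1/\beta))\E\Lambda_u$ to the sum of these terms over $i$. It remains to bound $\sum_cp_i(c)\varphi(w_c)$ at retirement.

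For $w\le2\beta^5$ we have $\varphi(w)\le O(\log\beta)(\psi(w)+1/\beta)$, as one checks separately for $w\le1/\beta$, for $1/\beta\le w\le L$, and for $w\ge L$. So a retirement by~(a) contributes at most $O(\log\beta)((\Lambda_u+1)/K+1/\beta)$.

A retirement by~(b) contributes at most $\Phi\le\beta$, and it is rare. By the maximal inequality for nonnegative supermartingales, $w_c$ ever exceeds $\beta^5$ with probability at most $\beta^{-5}$. By~\eqref{eq:taylor}, the process $(1+\varphi(w_c)/\Phi)e^{\Gamma_c/(3\Phi)}$, stopped at retirement, is a supermartingale. Therefore $\Pr[\Gamma_c>KL]\le2e^{-KL/(3\Phi)}=e^{-\Omega(\log^2\beta)}$. So~(b) causes retirement with probability $O(\beta^{-3})$.

Altogether, $\E S(\chi)\le(1+O(\log\beta/K))\sum_u\E\Lambda_u+o(\beta)$. The lemma follows since $\log\beta\cdot\log L=o(K)$.
\end{proof}

The charges are measured along the $\beta$ strings that were actually written, whereas $\Psi^u_i$ is a sum over all prefixes. To compare them, we need two preparations. The first says that the vectors $\theta_i$ move little.

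\begin{lemma}[Total movement]\label{lem:move}
$\E\sum_{i=1}^J\|\theta_i-\theta_{i-1}\|=O(K\log\beta)$.
\end{lemma}

\begin{proof}
Fix $c$ and a level $x>0$. The sequence $\theta_i(c)$ can cross $x$ upwards only at an index with $p_i(c)\ge x$. It can cross $x$ downwards only at an index with $p_i(c)\le x/(1+1/K)$. Now $p_i(c)$ is a martingale in $[0,1]$. By the maximal inequality, a first upward crossing occurs with probability at most $\min\{1,p_1(c)/x\}$. After a downward crossing, another upward crossing occurs with conditional probability at most $1/(1+1/K)$. So the expected number of upward crossings is at most $(K+1)\min\{1,p_1(c)/x\}$, and there are none for $x>1$. Integrating over $x$ and summing over $c$ bounds the expected upward movement by $(K+1)(1+\log|C|)$. The downward movement is at most the upward movement, since $\theta_0=0$.
\end{proof}

For a proper prefix $y$, a threshold $s\ge0$, and $r\in\mathbb R^C_{\ge0}$, define
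\[
\rho_y(s,r)=\sum_c r_c\frac{\mu_c(y)}{\mu_c(y)+s},\qquad
V_y(s,r)=\min_{x\in\mathbb R}\ \frac12\sum_c r_c\frac{\mu_c(y)\,s}{\mu_c(y)+s}\,(\sigma_c(y)-x)^2 .
\]
The function $V_y$ is concave in $r$ and nondecreasing in $s$. It vanishes at $s=0$, and $V_y(\infty,r)$ denotes its limit. At a step in block $i$ with prefix $y$, the definitions give
\begin{equation}\label{eq:step}
\zeta=L\rho_y(LB,\theta_i),\qquad
\frac{V_y(LB,\theta_i)}B=\langle\theta_i,\gamma\rangle,\qquad
\frac{V_y(LB,r)}B\le\langle r,\gamma\rangle\quad\text{for all $r$}.
\end{equation}
By Pinsker's inequality, the divergence between signs with means $\sigma$ and $x$ is at least $\frac12(\sigma-x)^2$. Applying~\eqref{eq:dec} to one sign at a time, we get
\begin{equation}\label{eq:pinsker}
\sum_{y\text{ in block }i}V_y(\infty,\theta_i)\le\sum_u\Psi^u_i(\theta_i)\le(1+1/K)\sum_u\Psi^u_i(p_i).
\end{equation}
The second preparation says that $V_y$ can be estimated from a sample of colors.

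\begin{lemma}[Sampling]\label{lem:sample}
Let $r_c=n_c/\lambda$, where the $n_c$ are independent Poisson variables with means $\lambda\theta_c$. Then $\E V_y(s,r)\le V_y(s,\theta)$ for all $s\in[0,\infty]$. If $s$ is finite and $\lambda\rho_y(s,\theta)\ge3K/4$, then also $\E V_y(s,r)\ge(1-3/K)V_y(s,\theta)$.
\end{lemma}

\begin{proof}
The upper bound is Jensen's inequality. For the lower bound, let $s>0$, and write $a_c=\mu_c(y)s/(\mu_c(y)+s)\le s$ and $\rho=\rho_y(s,\theta)$. Then $\sum_c\theta_ca_c=s\rho$. For $r\ne0$,
\[
V_y(s,r)=\frac{\sum_{c\ne c'}r_cr_{c'}a_ca_{c'}(\sigma_c(y)-\sigma_{c'}(y))^2}{4\sum_cr_ca_c}.
\]
A Poisson variable $P$ with mean $m$ satisfies $\E[Pf(P)]=m\,\E f(P+1)$. For $c\ne c'$, apply this twice and then use Jensen's inequality. With $0/0=0$, this gives
\[
\E\frac{r_cr_{c'}}{\sum_{b}r_ba_b}
=\lambda\theta_c\theta_{c'}\,\E\frac1{a_c+a_{c'}+\sum_bn_ba_b}
\ge\frac{\theta_c\theta_{c'}}{s\rho}\cdot\frac{\lambda\rho}{\lambda\rho+2}.
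\]
The last factor is at least $1-3/K$.
\end{proof}

The following lemma shows that the root gains little by tailoring its behavior to the actual strings.

\begin{lemma}[Charges are backed by information]\label{lem:back}
\[
\sum_u\E\Lambda_u\le\big(1+O(\log\beta/K)\big)\,\E\sum_{u,i}\Psi^u_i(p_i)+O(\beta).
\]
\end{lemma}

\begin{proof}
We use $k=\lceil\log_2(2KL)\rceil=O(\log\beta)$ scales. For $j\in[k]$, put $\lambda_j=K2^j$ and $M_j=K^2L2^{-j}$. For each $j$, take two Poisson point processes of intensity $\lambda_j$ on $C\times[0,2]$. All these processes are independent of each other and of the game. Let $r^j_i(c)$ be the number of points of the first process in $\{c\}\times[0,\theta_i(c)]$, divided by $\lambda_j$. Define $\hat r^j_i(c)$ in the same way from the second process.

For every prefix $y$ in block $i$, whether it was written or not, set $s_0=0$ and
\[
s_j=\sup\{s\ge0:\rho_y(s,\hat r^j_i)\ge2^{-j}\},\qquad
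g_j(y)=\max\big\{0,\ V_y(s_j,r^j_i)-V_y(s_{j-1},r^j_i)\big\},
\]
where $\sup\emptyset=0$. Let $Z_{u,j}$ be the sum of $g_j(y)/B$ over all steps of child $u$.

In Steps 1 and 2, we fix the outcome of the game and write $\E'$ for expectation over the Poisson processes. Call $y$ \emph{regular} if
\[
\tfrac34\,2^{-j}\le\rho_y(s_j,\theta_i)\le\tfrac54\,2^{-j}\qquad\text{for all $j\in[k]$}.
\]
The function $\rho_y(\cdot,\theta_i)$ decreases continuously from $\|\theta_i\|\ge1$ to $0$. At the two values of $s$ where it equals the displayed bounds, $\lambda_j\rho_y(s,\hat r^j_i)$ is a Poisson sum of terms in $[0,1]$, with mean $3K/4$ or $5K/4$. By Chernoff bounds, $y$ is regular with probability at least $1-2ke^{-K/40}$. The thresholds $s_j$, and hence regularity, are independent of the vectors $r^j_i$. If $y$ is regular, then $s_0<s_1<\dots<s_k$, and both bounds of Lemma~\ref{lem:sample} apply to $r^j_i$ for all $s\le s_j$.

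\medskip\noindent
\emph{Step 1: The functions $g_j$ are small in total.}
Given thresholds for which $y$ is regular, the expectation of $\sum_jg_j(y)$ is at most
\[
\sum_j\big(V_y(s_j,\theta_i)-(1-3/K)V_y(s_{j-1},\theta_i)\big)\le(1+3k/K)V_y(\infty,\theta_i).
\]
For any other thresholds, it is at most $kV_y(\infty,\theta_i)$. Together with~\eqref{eq:pinsker}, this gives
\begin{equation}\label{eq:one}
\E'\sum_j\sum_yg_j(y)\le(1+O(k/K))\sum_{u,i}\Psi^u_i(p_i).
\end{equation}

\noindent
\emph{Step 2: The capped sums capture the charges.}
Let $Z'_{u,j}$ be the sum of
\[
\frac1B\Big(V_y(\min\{s_j,LB\},r^j_i)-V_y(\min\{s_{j-1},LB\},r^j_i)\Big)
\]
over the active steps of child $u$ whose prefix is regular. By monotonicity in $s$, we have $0\le Z'_{u,j}\le Z_{u,j}$. At an active step we have $\zeta>1/K$, so $\rho_y(LB,\theta_i)>2\cdot2^{-k}$. If $y$ is regular, this implies $LB<s_k$. Now Lemma~\ref{lem:sample}, telescoping, and~\eqref{eq:step} give
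\[
\sum_j\E'Z'_{u,j}\ge(1-O(k/K))\Lambda_u .
\]

A step contributes to $Z'_{u,j}$ only if $LB>s_{j-1}$, and then $\zeta\le4L2^{-j}$. (For $j=1$, this follows from $\|\theta_i\|\le2$.) Let $W$ be the sum of $\langle r^j_i,\gamma\rangle$ over all active steps of child $u$ with $\zeta\le4L2^{-j}$. By~\eqref{eq:step}, we have $Z'_{u,j}\le W$. Clearly $\E'W\le\Lambda_u$. At the last of these steps, condition~(a) fails and $\langle\theta_i,\gamma\rangle\le\zeta$. So we also have $\E'W\le4(K+1)L2^{-j}$.

Moreover, $W$ is a sum over Poisson points. Each point contributes at most $\max_c\Gamma_c/\lambda_j\le2L2^{-j}$. Hence
\[
\E'W^2\le(\E'W+2L2^{-j})\,\E'W\le5M_j\Lambda_u/K .
\]
Since $\min\{x,M\}\ge x-x^2/M$ for $x\ge0$, we conclude that
\begin{equation}\label{eq:two}
\sum_j\E'\min\{Z_{u,j},M_j\}\ge(1-O(k/K))\Lambda_u .
\end{equation}

\noindent
\emph{Step 3: A union bound at each scale.}
Let $g$ be any \emph{fixed} nonnegative function on proper prefixes. Let $Z_u$ be the sum of $g(y)/B$ over the steps of child $u$, and let $G_u$ be the sum of $g$ over all proper prefixes of child $u$. During the game, consider the part of $Z_u$ collected so far, plus $1/B$ times the sum of $g$ over the current prefix of $u$ and its extensions. This is a martingale that starts at $G_u$ and ends at $Z_u$. Only one of these $\beta$ martingales moves in each step. Therefore
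\[
\E\prod_u\Big(1+\frac{Z_u}{KM_j}\Big)=\prod_u\Big(1+\frac{G_u}{KM_j}\Big).
\]
As $\log(1+x/K)\ge\min\{x,1\}/(K+1)$ for $x\ge0$, we get $\E e^{T(g)}\le1$, where
\[
T(g)=\frac{\sum_u\min\{Z_u,M_j\}}{(K+1)M_j}-\frac{\sum_yg(y)}{KM_j}.
\]

The random function $g_j$ is determined by the sequence of integer vectors
\[
(\lambda_jr^j_i,\ \lambda_j\hat r^j_i,\ \lambda_{j-1}\hat r^{j-1}_i)_{i\in[J]},
\]
where the last entry is omitted for $j=1$. Let $m_j$ be the total $\ell_1$-movement of this sequence, starting from zero. By Lemma~\ref{lem:move}, $\E m_j=O(\lambda_jK\log\beta)$. A sequence with movement $m$ can be described by listing a coordinate, a block, and a sign $m$ times. So there are at most $(6|C|J)^m$ such sequences. Summing over all sequences gives
\[
\E\big[e^{T(g_j)}(12|C|J)^{-m_j}\big]\le\sum_{m\ge0}2^{-m}=2 .
\]
By Jensen's inequality, $\E T(g_j)\le O(\lambda_jK\log^2\beta)$. Multiplying by $(K+1)M_j$ yields
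\begin{equation}\label{eq:three}
\sum_u\E\min\{Z_{u,j},M_j\}\le(1+1/K)\,\E\sum_yg_j(y)+O(K^5L\log^2\beta).
\end{equation}
The error terms of the $k$ scales add up to $O(K^6L)=O(\beta)$. The lemma follows by combining~\eqref{eq:two},~\eqref{eq:three}, and~\eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Combine Lemmas~\ref{lem:pay} and~\ref{lem:back}, and use $\log\beta\cdot\log L=o(K)$.
\end{proof}

\subsection{The Plan}

We now apply the game to the rule $A$.

\begin{lemma}[Response]\label{lem:response}
Let $U$ be a set of identifiers on which $A$ has no conflict, and let $C$ be the set of colors that $A$ outputs on trees with identifiers in $U$. Let $Y^1,\dots,Y^\beta$ be plans with palette $C$ and a common profile $\pi$, whose identifier sets are pairwise disjoint subsets of $U\setminus\{\min U\}$. Then there is a plan $X$ with identifiers in $U$ such that
\[
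\cost(X,R^Y)\ge\log L-O(1)\qquad\text{for every plan $Y$ with profile $\pi$.}
\]
\end{lemma}

\begin{proof}
\emph{Blocks.}
Split $0,\dots,q$ into the maximal intervals $[a_i,b_i]$, $i\in[J]$, on which the profile entry $\lfloor\beta^{10}R_t(2\cdot\one)\rfloor$ is constant. Then $J\le\beta^{14}$. By admissibility, for $t\in[a_i,b_i]$ and $\theta\in D$,
\begin{equation}\label{eq:block}
0\le(R^{Y^u}_t-R^{Y^u}_{b_i})(\theta)\le(R^{Y^u}_t-R^{Y^u}_{b_i})(2\cdot\one)\le\beta^{-10}.
\end{equation}

\emph{Strings.}
Let $m$ be a large integer. To draw a string of child $u$ from $\mu_c$, first draw an outcome of $Y^u$ conditioned on color $c$. Block $i$ contains, for each possible value $y$ of $Y^u_{b_i}$, a group of $m$ signs. These have mean $1/\beta$ if $Y^u_{b_i}=y$, and mean $0$ otherwise. Given the outcome, all signs are independent. Thus~(G1) holds.

Decode any string block by block. Among the values of $Y^u_{b_i}$ that are consistent with the previously decoded value, choose the one whose group has the largest sum, breaking ties in a fixed way. Since $b_J=q$, every string $z_u$ decodes to a tree $\tau_u$ of $Y^u$. Put $\chi_u(z_u)=A(\tau_u)$. As $m\to\infty$, the probability of a decoding error tends to zero for every outcome. So~(G2) holds for large $m$. Given $Y^u_{b_i}$, the first $i$ blocks are independent of the color. Hence, by data processing and Fano's inequality, large $m$ also ensures
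\begin{equation}\label{eq:fano}
0\le R^u_i-R^{Y^u}_{b_i}\le\beta^{-10}\qquad\text{on $D$.}
\end{equation}

\emph{The root.}
Let $\tau$ be the tree with root $\min U$ and subtrees $\tau_1,\dots,\tau_\beta$. Its identifiers are distinct and increase away from the root. Put $\chi=A(\tau)\in C$. As there is no conflict, $\chi$ differs from every $\chi_u(z_u)$. Draw the strings from the distribution of Lemma~\ref{lem:game}, and let $X_t$ consist of the blocks $i$ with $a_i<t$ of all strings. For $t\ge1$, this determines every $\tau_u|_{t-1}$, and hence $\tau|_t$. So $X$, with the tree $\tau|_q$, is a plan. Its color is $A(\tau|_q)=\chi$.

\emph{The cost.}
Put $R'_{-1}=h$ and $R'_t=\frac1\beta\sum_uR^u_i$ for $t\in[a_i,b_i]$. This sequence is admissible. It changes only at the depths $a_i$, and $X_{a_i}$ consists of exactly the first $i-1$ blocks. Hence $\cost(X,R')\ge\log L-O(1)$ by Lemma~\ref{lem:game} and the monotonicity of $\Psi^u_i$. If $Y$ has profile $\pi$, then~\eqref{eq:close},~\eqref{eq:block}, and~\eqref{eq:fano} give $|R'_t-R^Y_t|\le5\beta^{-10}$ on $D$. Now apply Lemma~\ref{lem:stable}.
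\end{proof}

\section{Finding a Conflict}\label{sec:conflict}

\begin{lemma}[Conflict]\label{lem:conflict}
For every sufficiently large $\beta$ there is an integer $\kappa_0=\kappa_0(\beta)$ such that, for all $q\ge2$, every $q$-rule with $Q\le\beta^2/\log^{37}\beta$ colors has a conflict with identifiers in $[q^{\kappa_0}]$.
\end{lemma}

\begin{proof}
Suppose that $A$ has no such conflict. Say that a profile is \emph{realized in $U$} if some plan with identifiers in $U$ has this profile. Call a plan \emph{small} if it obeys the bound of Lemma~\ref{lem:small}.

\emph{Making profiles plentiful.}
Start with $U=[q^{\kappa_0}]$. Suppose that some profile is realized in $U$, but not by $\beta$ small plans with pairwise disjoint identifier sets in $U\setminus\{\min U\}$. Take a maximal family of such plans, and delete their identifiers and $\min U$ from $U$. This deletes $O_\beta(q)$ identifiers. By maximality and Lemma~\ref{lem:small}, the profile is no longer realized in $U$. Repeat this as long as possible. There are $q^{O_\beta(1)}$ profiles, so $U$ stays nonempty if $\kappa_0$ is large enough.

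Let $C$ be the set of colors of trees with identifiers in the final set $U$. Let $\Pi$ be the set of profiles with palette $C$ that are realized in $U$. Fix one tree with identifiers in $U$ for each color in $C$. Let $X^*$ be the plan that picks one of them uniformly and reveals it at depth $0$. Its profile lies in $\Pi$, so $\Pi\ne\emptyset$. For every $\pi\in\Pi$, Lemma~\ref{lem:response} provides a plan $X^\pi$.

\emph{A plan that is costly against itself.}
For a probability vector $a$ on $\Pi$, define a plan $Y(a)$ as follows. It follows $X^*$ with probability $1/\beta$, and $X^\pi$ with probability $(1-1/\beta)a_\pi$. The choice is revealed at depth $0$. Every color of $C$ has probability at least $\beta^{-3}$ under $Y(a)$. So the profile of $Y(a)$ lies in $\Pi$, and
\[
F(a,\pi)=\cost(X^\pi,R^{Y(a)})
\]
is continuous in $a$. Map $a$ to the set of probability vectors that are supported on the maximizers of $F(a,\cdot)$. This map has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $a$.

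Let $\pi^*$ be the profile of $Y(a)$. The cost is nonnegative, and it is linear under mixing in its first argument. Hence
\[
\cost(Y(a),R^{Y(a)})\ge\Big(1-\frac1\beta\Big)\sum_\pi a_\pi F(a,\pi)
\ge\Big(1-\frac1\beta\Big)F(a,\pi^*)\ge\log L-O(1).
\]
By Lemma~\ref{lem:sym}, the left side is at most $\frac12\log Q+2$. So $Q=\Omega(L^2)=\Omega(\beta^2/\log^{36}\beta)$ with an absolute constant. This is a contradiction for large $\beta$.
\end{proof}

\section{Coloring Graphs in \volume}\label{sec:coloring}

In this section, $\beta$ is a fixed constant, and hidden constants may depend on it.

\subsection{Deterministic Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $\kappa=\kappa_0+1$. Suppose that the algorithm makes fewer than $q$ probes on every input with $n$ nodes, where $q\ge2$.

\emph{One-sided algorithms.}
Assume that $q^{\kappa_0}\le N$ and $1+2\beta q\le n$. Define a $q$-rule by simulating the algorithm at the root of a tree, telling it that there are $n$ nodes. The rule opens each node as soon as it is discovered. If the simulation does not return a valid color within $q-1$ probes, the rule outputs color $1$.

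By Lemma~\ref{lem:conflict}, there is a tree in which the root $v$ and a child $u$ get the same color. Delete the proper descendants of all nodes that are opened in neither of these two executions. Both executions are unchanged, and at most $1+2\beta q$ nodes remain. Orient the edges away from the root, and add isolated nodes with the smallest unused identifiers until there are $n$ nodes. On this input, the algorithm gives $u$ and $v$ the same color, a contradiction. Hence $q=\Omega(\min\{n,N^{1/\kappa}\})$.

\emph{General algorithms.}
Assume that $(2q+1)q^{\kappa_0}\le N$ and $(2q+1)(1+2\beta q)\le n$. Use the $q^{\kappa_0}$ largest identifiers for tree nodes. For each such identifier $z$, reserve $2q$ smaller identifiers for \emph{dummies} $(z,1),\dots,(z,2q)$. A dummy $(z,i)$ has no in-neighbors, and its only out-neighbor is $z$. Define a $q$-rule as before, pretending that the list of in-neighbors of every tree node consists of its $2q$ dummies.

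Take a conflict, prune it as before, and attach the dummies. The two executions make fewer than $2q$ probes in total. So every tree node other than the root has a position in its list of in-neighbors that neither execution probes. Replace the dummy at that position by the parent of the node, and add isolated nodes as before. The result is an $n$-node forest in which all edges point to larger identifiers. The two simulated executions are the true executions on this forest, which is again a contradiction. Hence $q=\Omega(\min\{\sqrt n,N^{1/\kappa}\})$.
\end{proof}

\subsection{Randomized Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
\emph{Lower bound.}
Let $q=\lfloor\eps\log n/\log\log n\rfloor$ for a small constant $\eps>0$. For large $n$, the assumptions in the second half of the previous proof hold. A forest constructed there is described by a tree with $O(q)$ nodes, identifiers from a fixed set of size $q^{\kappa_0}$, and one list position per node. So it belongs to a family of $q^{O(q)}<n$ inputs that does not depend on the algorithm.

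Suppose that a randomized algorithm makes fewer than $q$ probes and fails on each input with probability at most $1/n$. By a union bound, some random string works for the whole family. Fixing this string gives a deterministic algorithm. The previous proof finds an input in the family on which it fails, a contradiction.

\emph{Upper bound.}
We follow~\cite{GL17,CNR23}. Let $k=\lceil\log_2(8\beta)\rceil$. Every node draws a list of $k$ independent uniform colors from $[2\beta k]$. It takes the first color of its list that is in no list of an out-neighbor, and it \emph{fails} if there is none. A failed node takes the smallest of $\beta+1$ additional colors that is not used by a failed out-neighbor. This is well defined because the orientation is acyclic, and the coloring is proper.

Expose the lists in reverse topological order. Whatever was exposed before, a node fails with probability at most $2^{-k}\le1/(8\beta)$. So any $s$ fixed nodes all fail with probability at most $(8\beta)^{-s}$. A node is the root of at most $(e\beta)^s$ directed subtrees with $s$ nodes. For $s=\lceil3\log n\rceil$, with probability at least $1-1/n$, no such subtree consists only of failed nodes. A query then explores fewer than $s$ failed nodes and tests each of their out-neighbors for failure. This takes $O(\beta^2\log n)$ probes, and we abort a query that exceeds this budget.
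\end{proof}

\end{document}
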